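\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\LD}{\mathsf{LD}}
\newcommand{\Mtr}{M_{\mathsf{tr}}}
\newcommand{\Mstd}{M_{\mathsf{std}}}

\title{\bfseries A Short Proof of the Optimal Mistake Bounds\\ for Transductive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chase, Hanneke, Moran and Shafer (2025) proved that every class of Littlestone dimension $d$ has transductive mistake bound $\Omega(\sqrt d)$, and that some class of dimension $d$ has transductive mistake bound $O(\sqrt d)$. We give short, self-contained proofs of both statements. For the lower bound, a maximality argument produces a sequence that forces $\lfloor\sqrt d\rfloor-1$ mistakes. For the upper bound, we add sparse random noise to the class of thresholds. The learner runs ordinary Weighted Majority over a fixed list of noiseless thresholds and then runs Halving. It makes at most $7\sqrt d+O(\log d)$ mistakes. The danger zones and splitting experts of the original proof, and the case analysis that goes with them, are not needed.
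\end{abstract}

\tableofcontents

\section{Introduction}

An online learner faces two unknowns: which instances it will be asked about, and what their labels are. The transductive model removes the first of these by announcing the whole sequence of instances before play begins. Comparing it with the standard model therefore measures what unlabeled data is worth to an online learner.

\citet{CHMS25} determined the largest possible gain. Advance knowledge of the sequence can lower the number of mistakes from $d$ to order $\sqrt d$, and no further. Their proof is intricate, above all for the upper bound. There the learner manages a growing population of experts, each with its own version space, its own set of dangerous instances, and its own guesses about the path of the target in a tree. This prompts the following question.

\begin{question}
Can the quadratic gap between standard and transductive online learning be established using only textbook algorithms and elementary counting?
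\end{question}

We show that it can.

\subsection{Setting: Standard vs.\ Transductive Online Learning}

Fix a domain $\cX$, a nonempty class $\cH\subseteq\zo^{\cX}$ and a number of rounds $n$. In round $t$ of the \emph{standard} game \citep{Lit88}, an adversary presents an instance $x_t\in\cX$, a learner predicts $\hat y_t\in\zo$, and the adversary reveals a label $y_t\in\zo$. At all times, some $h\in\cH$ must agree with all the labels revealed so far. A \emph{mistake} is a round with $\hat y_t\ne y_t$. The \emph{transductive} game \citep{BKM95,BKM97} differs in one respect: the adversary announces $x_1,\dots,x_n$ before the first round.

Let $\Mstd(\cH,n)$ and $\Mtr(\cH,n)$ be the smallest mistake bounds that a deterministic learner can guarantee in the two games. Let $\Mstd(\cH)$ and $\Mtr(\cH)$ be their suprema over $n$. The quantity $\Mstd(\cH)$ equals the Littlestone dimension $\LD(\cH)$ (Theorem~\ref{thm:littlestone}).

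\subsection{Main Result}

We reprove the main theorem of \citet{CHMS25} in the following explicit form.

\begin{theorem}[Main result]\label{thm:main}~
\begin{itemize}
\item Every class $\cH$ with $\Mstd(\cH)\ge d\ge1$ satisfies
\[
\Mtr(\cH)\ \ge\ \max\bigl\{1,\lfloor\sqrt d\rfloor-1\bigr\}\ \ge\ \sqrt d/3 .
\]
\item For every integer $d\ge1$ there is a class $\cH$ with $\Mstd(\cH)=d$ and
\[
\Mtr(\cH)\ \le\ 7\sqrt d+7\log d+18\ =\ O(\sqrt d).
\]
\end{itemize}
\end{theorem}

The case $d=0$ is trivial. Theorems~\ref{thm:lower} and~\ref{thm:upper} also recover the refinements in the original paper: the lower bound for each fixed number of rounds, and a domain of size $2^d-1$ in the upper bound.

\subsection{Related Works}

The transductive game was introduced by \citet{BKM95,BKM97}. They proved lower bounds of $\Omega(\log\log d)$ and then $\Omega(\sqrt{\log d})$, and gave classes with mistake bound $2d/3$. \citet{HMS23} raised the lower bound to $\Omega(\log d)$, and \citet{CHMS25} closed the gap. Later work includes a universal multiclass version of the model \citep{HW26}, and a variant in which the adversary orders a known set of instances adaptively \citep{HS26}. We know of no other proof of either $\sqrt d$ bound.

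The closest work is that of \citet{CHMS25}. We use none of its results, but we keep several of its ideas.

\paragraph{Lower bound.} The rule of forcing a mistake when the version space is balanced, and otherwise following the majority, appears in \citet{HMS23} and \citet{CHMS25}. The latter paper also observes that such an adversary has few possible executions, so that one short sequence can serve them all. It builds that sequence by simulating all executions with a queue of tree nodes, and proves that each execution is followed down to a leaf. A separate theorem on shortening sequences then gives the bound for a fixed number of rounds. We replace these steps by one maximality argument. Its input, Claim~\ref{claim:balanced}, is a case of the majority-vote argument familiar from learning with membership queries \citep[see][]{Heg95}.

\paragraph{Upper bound.} From \citet{CHMS25} we take the use of random off-path bits of bias about $2^{-\sqrt d}$, the exclusion of large all-one and all-zero rectangles, and the use of multiplicative weights and of a final Halving stage. Lemma~\ref{lem:noise} is a variant of their probabilistic lemma, and its proof is a union bound in the style of \citet{Erd47}. What is new is to view each hypothesis as a threshold plus noise, and to apply the pigeonhole principle to the thresholds (Claim~\ref{claim:key}). This one step replaces danger zone minimization, splitting experts, their invariants, and the six-case mistake analysis. The algorithms that remain are Weighted Majority \citep{LW94} and Halving \citep{BF72,Lit88}. Restricting a class of small VC dimension to instances known in advance is also a standard device \citep{KK05}.

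\section{Technical Overview}

This section is informal, and the proofs do not depend on it.

\subsection{Proof Ideas for the Lower Bound}

Suppose the adversary wants $M$ mistakes, and let $K=2^M+d$. With $r$ mistakes still to go, it forces one exactly when both labels would leave at least $K^{r-1}$ hypotheses. On any sequence of instances, this adversary can produce at most $2^M$ different label sequences.

If some play ends with fewer than $M$ forced mistakes, then its version space is still large, so some instance splits it well. Appending that instance increases the number of possible label sequences. This can be done fewer than $2^M$ times, and when it can no longer be done, every play contains $M$ forced mistakes.

\subsection{Proof Ideas for the Upper Bound}

Thresholds on $2^d-1$ points have Littlestone dimension $d$, by binary search. However, they have only $N+1$ behaviors on any $N$ points. We flip each value of each threshold with probability $2^{-k}$, where $k\approx\sqrt d$. We spare the values on its binary search path, so the dimension is still $d$. For a suitable $L\approx 2^kd$, any $L$ of the noise vectors have at most $k$ common ones and fewer than $L$ common zeros.

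The learner looks at the first $L+k$ instances and lists the at most $2L$ behaviors of the thresholds on them. While $2L^2$ or more hypotheses survive, some $L$ of them have the same threshold behavior. These hypotheses also agree on the labels so far, so \emph{they agree on the noise}. It follows that fewer than $L+k$ rounds have passed, and that their common threshold behavior has been wrong at most $k$ times. Weighted Majority over the list thus makes $O(k+\log L)$ mistakes before the number of survivors drops below $2L^2$. Halving then makes $O(\log L)$ more.

\subsection{Some Intuition for the Quantity \texorpdfstring{$\sqrt d$}{root d}}

The trade-off is the one identified by \citet{CHMS25}. The target carries $d$ bits of information. Our adversary gives away about $M$ bits for each of its $M$ forced mistakes, so it needs $M^2\lesssim d$. At noise rate $2^{-k}$, our learner pays about $k$ mistakes to find the right threshold behavior and about $d/k$ for the noise. These two costs balance at $k=\sqrt d$.

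\section{Directions for Future Work}

Two of the questions posed by \citet{CHMS25} take a concrete form here.
\begin{enumerate}
\item The least value of $\Mtr(\cH)/\sqrt d$ over classes of dimension $d$ lies between $1-o(1)$ and $7+o(1)$. Does it converge, and to what limit?
\item Can the noise in Lemma~\ref{lem:noise} be chosen explicitly, with $L=2^{O(\sqrt d)}$, in a way that admits an efficient learner?
\end{enumerate}

\section{Organization}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and can be read in either order. The only outside result we use is Theorem~\ref{thm:littlestone}, which translates between $\Mstd$ and $\LD$.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, $[d]=\{1,\dots,d\}$, and $\oplus$ is addition modulo $2$. For a string $b$, we write $b_{<i}$ for its prefix of length $i-1$. The set of binary strings of length less than $d$, including the empty string, is $\zo^{<d}$.

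\begin{definition}[Littlestone dimension]
The dimension $\LD(\cH)$ is the supremum of all $d\ge0$ for which there are points $a_u\in\cX$, for $u\in\zo^{<d}$, and hypotheses $h_b\in\cH$, for $b\in\zo^d$, such that
\begin{equation}\label{eq:shatter}
h_b(a_{b_{<i}})=b_i\qquad\text{for all } b\in\zo^d \text{ and } i\in[d].
\end{equation}
\end{definition}

The hypotheses in \eqref{eq:shatter} are distinct, so $\LD(\cH)\le\log|\cH|$. By truncation, such points and hypotheses exist for every integer $d\le\LD(\cH)$.

\begin{theorem}[\citealp{Lit88}]\label{thm:littlestone}
For every nonempty class $\cH$ and every $n\ge1$, $\Mstd(\cH,n)=\min\{n,\LD(\cH)\}$. In particular, $\Mstd(\cH)=\LD(\cH)$.
\end{theorem}

\section{Lower Bound}\label{sec:lower}

\subsection{Statement}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge1$ and $M\ge0$ be integers with $(2^M+d)^M\le2^d$, and let $\LD(\cH)\ge d$. Then there is a sequence of fewer than $2^M$ instances on which the adversary can force every learner to make $M$ mistakes. Consequently, for every $n\ge1$,
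\begin{equation}\label{eq:lower}
\Mtr(\cH,n)\ \ge\ \min\bigl\{\lfloor\sqrt d\rfloor-1,\ \lfloor\log(n+1)\rfloor\bigr\}.
\end{equation}
\end{theorem}

Fix points $a_u$ and hypotheses $h_b$ satisfying \eqref{eq:shatter}. Discarding hypotheses only restricts the adversary, so we assume that $\cH=\{h_b: b\in\zo^d\}$. Put $K=2^M+d$, so that $|\cH|\ge K^M$.

\begin{algo}[Adversary]\label{alg:adversary}
Start with version space $V=\cH$ and counter $r=M$. In round $t$, let $V^y=\{h\in V: h(x_t)=y\}$ for $y\in\zo$.
\begin{itemize}
\item If $r\ge1$ and $|V^0|,|V^1|\ge K^{r-1}$, answer $y_t=1-\hat y_t$ and decrease $r$ by one. We call such a round \emph{forced}.
\item Otherwise, answer the label $y_t$ for which $V^{y_t}$ is larger, breaking ties toward $0$.
\end{itemize}
Then replace $V$ by $V^{y_t}$.
\end{algo}

The set $V$ never becomes empty, so these answers are legal on any sequence.

\subsection{Analysis of the Adversary}

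\begin{claim}[Large sets can be split]\label{claim:balanced}
Let $s\ge1$ be an integer, and let $V\subseteq\cH$ with $|V|>ds$. Then some point is labeled $0$ by at least $s$ members of $V$, and labeled $1$ by at least $s$ members of $V$.
\end{claim}

\begin{proof}
Otherwise there is a function $g:\cX\to\zo$ such that, at each point, at most $s-1$ members of $V$ disagree with $g$. Define $b\in\zo^d$ recursively by $b_i=g(a_{b_{<i}})$. If $c\in\zo^d$ first differs from $b$ at position $i$, then $h_c(a_{b_{<i}})=c_i\ne g(a_{b_{<i}})$. So every member of $V$ other than $h_b$ disagrees with $g$ at one of $d$ fixed points. This gives $|V|\le1+d(s-1)\le ds$, a contradiction.
\end{proof}

An \emph{outcome} of a sequence $x=(x_1,\dots,x_n)$ is a label sequence $(y_1,\dots,y_n)$ that Algorithm~\ref{alg:adversary} produces on $x$ for some choice of predictions.

\begin{claim}[Few outcomes]\label{claim:outcomes}
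Every sequence has at most $2^M$ outcomes.
\end{claim}

\begin{proof}
Arrange the outcomes in a binary tree according to their prefixes. The state $(V,r)$ is determined by the past instances and labels, so the tree branches only at forced rounds. Every path from the root therefore meets at most $M$ branching nodes, and such a tree has at most $2^M$ leaves.
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a sequence of length $n$ \emph{rich} if it has more than $n$ outcomes. The empty sequence is rich, and by Claim~\ref{claim:outcomes} every rich sequence has length less than $2^M$. Let $x$ be a longest rich sequence, and let $n$ be its length. We show that every play on $x$ ends with $r=0$, and so contains $M$ mistakes.

Suppose some play ends in a state $(V,r)$ with $r\ge1$. When the counter took the value $r$, either at the start or in the last forced round, the version space had at least $K^r$ members. Each later round was unforced, so it removed fewer than $K^{r-1}$ of them. As $n<2^M$,
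\[
|V|\ \ge\ (K-n)K^{r-1}\ >\ dK^{r-1}.
\]
By Claim~\ref{claim:balanced}, some point $x_{n+1}$ splits $V$ into two parts of size at least $K^{r-1}$. Append this point to $x$. Every outcome of $x$ extends to an outcome of the longer sequence. The outcome of our play extends in two ways, because its new round is forced. So the longer sequence is rich, contradicting the choice of $x$.

To obtain \eqref{eq:lower} for a given $n$, let $M$ be its right-hand side. The maximum of $s^22^{-s}$ over $s\ge0$ is $(2/(e\ln2))^2<3/2$, so $d\le\frac32\cdot2^{\sqrt d}$. Since $M\le\sqrt d-1$, we get $2^M+d\le2^{\sqrt d+1}$, and hence
\[
(2^M+d)^M\ \le\ 2^{(\sqrt d+1)(\sqrt d-1)}\ <\ 2^d .
\]
Thus $M$ mistakes can be forced on a sequence of length at most $2^M-1\le n$. Pad it to length $n$ with arbitrary instances.
\end{proof}

If $\LD(\cH)\ge1$, then some instance admits both labels, so one mistake can always be forced. With \eqref{eq:lower} and Theorem~\ref{thm:littlestone}, this proves the first part of Theorem~\ref{thm:main}. (For its last inequality, use $1\ge\sqrt d/3$ when $d\le9$, and $\sqrt d-2\ge\sqrt d/3$ when $d\ge9$.)

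\section{Upper Bound}\label{sec:upper}

\subsection{Statement}

\begin{theorem}[Upper bound]\label{thm:upper}
For every integer $d\ge1$ there is a class $\cH$ on a domain of size $2^d-1$ such that $\LD(\cH)=d$ and, for every $n\ge1$,
\[
\Mtr(\cH,n)\ \le\ 7\sqrt d+7\log d+18 .
\]
\end{theorem}

By Theorem~\ref{thm:littlestone}, this class has $\Mstd(\cH,n)=\min\{n,d\}$, so the second part of Theorem~\ref{thm:main} follows. Throughout this section,
\[
k=\lceil\sqrt d\,\rceil\qquad\text{and}\qquad L=2^{k+1}d .
\]

\subsection{Hypothesis Class}

Identify each $b\in\zo^d$ with the integer that it represents in binary, most significant bit first. Let $\cX=\{1,\dots,2^d-1\}$, and let $\theta_b(x)=\mathbf 1[x\le b]$ be the threshold at $b$. For $u\in\zo^{<d}$, let $a_u\in\cX$ be the integer with $d$-bit expansion $u10\cdots0$. Then $a_{b_{<i}}\le b$ exactly when $b_i=1$, so the thresholds $\theta_b$ satisfy \eqref{eq:shatter}. Let $P_b=\{a_{b_{<i}}: i\in[d]\}$. These are the $d$ points queried by a binary search for $b$.

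\begin{lemma}[Noise]\label{lem:noise}
There are functions $z_b:\cX\to\zo$, for $b\in\zo^d$, such that $z_b$ vanishes on $P_b$ and, for every set $S\subseteq\zo^d$ of size $L$:
\begin{enumerate}
\item at most $k$ points $x$ satisfy $z_b(x)=1$ for all $b\in S$;
\item fewer than $L$ points $x$ satisfy $z_b(x)=0$ for all $b\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $z_b=0$ on $P_b$. Let all other values be independent bits, each equal to $1$ with probability $2^{-k}$. There are at most $2^{dL}/L!$ choices of $S$, and at most $2^{dj}$ sets of $j$ points.

For a fixed $S$ and $k+1$ fixed points, all the values are $1$ with probability at most $2^{-k(k+1)L}\le2^{-dL-L}$. Since $L\ge d(k+1)$, the first property fails with probability at most
\[
\frac{2^{dL}}{L!}\cdot2^{d(k+1)}\cdot2^{-dL-L}\ \le\ \frac1{L!}.
\]
For a fixed $S$ and $L$ fixed points, at least $L(L-d)\ge\frac34L^2$ of the values are random. They are all $0$ with probability at most $\exp(-2^{-k}\cdot\frac34L^2)=e^{-3dL/2}\le4^{-dL}$. So the second property fails with probability at most
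\[
\frac{2^{dL}}{L!}\cdot2^{dL}\cdot4^{-dL}\ =\ \frac1{L!}.
\]
As $L\ge4$, both properties hold with positive probability.
\end{proof}

Fix such functions, and define the class of \emph{noisy thresholds}
\[
\cH=\{h_b: b\in\zo^d\},\qquad h_b=\theta_b\oplus z_b .
\]
Each $h_b$ agrees with $\theta_b$ on $P_b$, so \eqref{eq:shatter} holds. Since $|\cH|\le2^d$, we have $\LD(\cH)=d$.

\subsection{Algorithm}

Let $x_1,\dots,x_n$ be the announced sequence. A repeated instance can be answered from memory and otherwise ignored, so we assume that the instances are distinct. Let $N=\min\{n,L+k\}$. The \emph{experts} are the vectors in
\[
E=\bigl\{(\theta_b(x_1),\dots,\theta_b(x_N)): b\in\zo^d\bigr\}.
\]
Such a vector is determined by how many of $x_1,\dots,x_N$ are at most $b$, so $|E|\le N+1\le2L$. For $0\le t\le n$, the version space after $t$ rounds is
\[
V_t=\{b\in\zo^d: h_b(x_i)=y_i\text{ for all } i\le t\}.
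\]

\begin{algo}[Learner]\label{alg:learner}
In round $t$, predict as follows, breaking ties toward $0$.
\begin{itemize}
\item \emph{Weighted Majority.} If $|V_{t-1}|\ge2L^2$, give each $e\in E$ the weight $2^{-|\{i<t\,:\,e_i\ne y_i\}|}$, and predict the weighted majority of the bits $e_t$.
\item \emph{Halving.} Otherwise, predict the majority of the bits $h_b(x_t)$ over $b\in V_{t-1}$.
\end{itemize}
\end{algo}

\subsection{Analysis}

\begin{claim}[A large version space yields a good expert]\label{claim:key}
If $|V_t|\ge2L^2$, then $t<L+k$, and some expert errs at most $k$ times in the first $t$ rounds.
\end{claim}

\begin{proof}
First let $t\le N$. Since $|E|\le2L$, there is a set $S\subseteq V_t$ of size $L$ whose thresholds all give the same expert $e$. For all $b\in S$ and $i\le t$,
\[
z_b(x_i)\ =\ h_b(x_i)\oplus\theta_b(x_i)\ =\ y_i\oplus e_i ,
\]
which does not depend on $b$. By Lemma~\ref{lem:noise}, at most $k$ indices $i\le t$ have $y_i\ne e_i$, and fewer than $L$ have $y_i=e_i$. Both conclusions follow.

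The case $t>N$ cannot occur. It would give $N=L+k$ and $|V_N|\ge|V_t|\ge2L^2$, contrary to what we have just shown.
\end{proof}

In particular, every Weighted Majority round $t$ has $t-1<L+k$, and hence $t\le N$. So the bits $e_t$ used by Algorithm~\ref{alg:learner} are defined.

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The version space only shrinks, so the Weighted Majority rounds form an initial segment $1,\dots,\tau$. Let $m$ be the number of mistakes in these rounds. If $\tau=0$ then $m=0$. Otherwise, apply Claim~\ref{claim:key} with $t=\tau-1$. Some expert errs at most $k+1$ times in the first $\tau$ rounds, so its weight after round $\tau$ is at least $2^{-(k+1)}\ge1/L$.

The total weight starts at $|E|\le2L$ and never increases. Each of the $m$ mistakes multiplies it by at most $3/4$, because at least half of it is halved. Hence
\[
1/L\ \le\ 2L\cdot(3/4)^m .
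\]
Since $(4/3)^{5/2}>2$, this gives $m\le\frac52\log(2L^2)$.

The Halving rounds start with fewer than $2L^2$ hypotheses. Each mistake removes at least half of them, and at least one always remains. These rounds therefore contain at most $\log(2L^2)$ mistakes.

Finally, $\log L=k+1+\log d\le\sqrt d+2+\log d$. So the total number of mistakes is at most
\[
\tfrac72\log(2L^2)\ =\ 7\log L+\tfrac72\ \le\ 7\sqrt d+7\log d+18 .\qedhere
\]
\end{proof}

\end{document}
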